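\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\rk{\mathsf k}
\def\ru{\mathsf u}
\def\ro{\mathsf o}

\title{Minimax Learning Rates of the Average Interpolating\\ Deep Convolutional Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Huo showed that some deep convolutional neural network (DCNN) interpolates a noisy sample and generalizes well. Their network is built by hand from the data, and its rate is not minimax. We study the whole set of interpolating networks instead. We take a one-channel DCNN, give one layer many channels, draw every parameter from the standard normal law, and condition on exact interpolation of real-valued labels. No noise model, penalty or special activation is used. A network drawn in this way overfits: its excess error tends to the noise variance. The average of these networks also interpolates. We prove that under Gaussian noise it attains the minimax rate, up to logarithmic factors, for H\"older and compositional regression functions of every smoothness. The bound holds on average over the sample size. If the depth and the number of channels are random too, a single estimator attains all these rates, at all sample sizes outside a set of density zero. The proof shows that a random DCNN can turn the fine-scale roughness of its wide layer into independent noise with a prescribed law.
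\end{abstract}

\section{Introduction}

Overparameterized networks often fit noisy labels exactly and still predict well. This behavior is called benign overfitting. It is well understood for linear regression in high dimension \cite{BLLT}. In a fixed input dimension it is harder to explain, because interpolation with many standard kernels, including those of infinitely wide ReLU networks, is inconsistent there \cite{RZ,Haas}.

Zhou and Huo \cite{ZH} studied the question for the deep convolutional neural networks (DCNNs) of \cite{Zhou}. They added to a good network one narrow hat function for each sample point, and obtained an interpolating DCNN with learning rate $n^{-1/3}(\log n)^2$. Their theorem bounds the \emph{infimum} of the error over the interpolating networks. They asked whether DCNNs can reach the minimax rate, what happens at depth $n^\alpha$ with $1/2\le\alpha<1$, and when the overfitting of a DCNN is benign.

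An infimum gives no way of selecting a good interpolator. Minimax optimal interpolating rules are known \cite{BRT,CST,Haas}, but they too have spikes designed into them, through a singular kernel or a modified activation. In this paper we design nothing of the kind. We put the standard Gaussian measure on the parameters of a ReLU DCNN with one wide layer, and we average all networks that interpolate the sample. In Bayesian terms this is the posterior mean under the false assumption that the labels are noiseless.

We prove three results. The first concerns a random DCNN before any conditioning. Its values at $N$ separated inputs have a joint law that dominates the law of $N$ \emph{independent} noisy labels, up to a factor $N^{-CJ}$, where the depth is $2J+2$. The factor does not depend on the width, and $J$ may be as small as a constant times $\log N$. The second result is an oracle inequality for the average interpolator. Its complexity term is $J\log N/N$, so it is informative at every depth $N^\alpha$ with $\alpha<1$. We also show that a single random interpolator has excess error close to the noise variance. The third result gives minimax rates, up to logarithmic factors, for every smoothness and without knowledge of the smoothness. The bounds for the average interpolator are averaged over the sample size; we do not prove them at every single sample size.

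Section \ref{sec:form} defines the networks and the estimator, and Section \ref{sec:main} states the results. Section \ref{sec:noise} proves the first result and Section \ref{sec:rates} the other two. Section \ref{sec:disc} compares them with earlier work and lists what remains open.

\section{Problem Formulation}\label{sec:form}

We define the networks (Subsection \ref{sec:net}), the estimator (Subsection \ref{sec:est}), and the class with which the estimator is compared (Subsection \ref{sec:teach}).

\subsection{DCNNs with One Wide Layer}\label{sec:net}

Fix the input dimension $d\ge1$ and the filter length $s\ge2$. For a filter $w=(w_0,\dots,w_s)$ and $h\in\RR^k$, the zero-padded convolution $w*h\in\RR^{k+s}$ has entries $(w*h)_i=\sum_j w_jh_{i-j}$, where $h_i=0$ outside $\{1,\dots,k\}$. Let $\sigma(t)=\max\{t,0\}$ act entrywise. A \emph{layer} is a map $h\mapsto\sigma(w*h-b)$, where the scalar bias $b$ is subtracted from every entry.

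\begin{definition}
Let $J,m\ge1$ and $h^{(0)}=x\in\RR^d$. For $1\le j\le J$ and for $J+3\le j\le 2J+2$ put $h^{(j)}=\sigma(w^{(j)}*h^{(j-1)}-b^{(j)})$. Layer $J+1$ has $m$ channels, and layer $J+2$ merges them:
\[
h^{(J+1)}_k=\sigma\big(w_k*h^{(J)}-b_k\big)\quad(1\le k\le m),\qquad
h^{(J+2)}=\sigma\Big(\frac1{\sqrt m}\sum_{k=1}^m v_k*h^{(J+1)}_k-b^{(J+2)}\Big).
\]
The output function is $f(x)=c^{\rm out}\cdot h^{(2J+2)}(x)+a^{\rm out}$. We write $\Pi^{J,m}$ for the law of $f$ when all parameters are independent standard normal variables. We write $\Pi^*$ for the mixture of the laws $\Pi^{J,m}$ with weights proportional to $(Jm)^{-2}$.
\end{definition}

Apart from the wide layer, this is the network of \cite{Zhou,ZH} with constant bias vectors. Our proofs also apply when the one-channel layers have the ``identical-in-middle'' biases of \cite{ZH}. They use only that these layers have $O(J)$ parameters in total and admit constant bias vectors.

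\subsection{Data and the Average Interpolator}\label{sec:est}

Let $\Omega=[-1,1]^d$, and let $(x^i,y^i)$, $i\ge1$, be independent with law $\rho$ on $\Omega\times\RR$. We denote the marginal by $\rho_\Omega$, the conditional laws by $\rho(\cdot|x)$, the regression function by $f_\rho(x)=\EE[y|x]$, and the norm of $L^2(\rho_\Omega)$ by $\|\cdot\|_2$. With $\varepsilon(f)=\int(f(x)-y)^2d\rho$, the excess error of $f$ is $\varepsilon(f)-\varepsilon(f_\rho)=\|f-f_\rho\|_2^2$, and $\varepsilon(f_\rho)$ is the noise variance. Truncation to $[-M,M]$ is denoted by $\pi_M$.

In \cite{ZH} the marginal has no atoms. We assume throughout a quantitative form of this condition: for some integer $A\ge 2d+2$,
\begin{equation}\label{design}
\PP\big(\|x^1-x^2\|_\infty\le t\big)\le A\,t^{1/A},\qquad 0<t\le1 .
\end{equation}
It holds if $\rho_\Omega$ has a bounded density on $\Omega$ or on a compact submanifold of positive dimension, and it remains true when $A$ is increased. Call $x^1,\dots,x^N$ \emph{separated} if their mutual $\ell^\infty$ distances are at least $N^{-3A}$. By \eqref{design}, this fails with probability at most $A/N$.

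\begin{definition}
Let $f\sim\Pi$ be independent of the inputs, where $\Pi$ is $\Pi^{J,m}$ or $\Pi^*$. Fix a regular conditional distribution of $f$ given $(x^i,f(x^i))_{i\le n}$, and let $\Pi_n$ be its value at the sample $(x^i,y^i)_{i\le n}$. Let $\hat\rho_n(\cdot|x)$ be the law of $f(x)$ under $\Pi_n$. The \emph{average interpolator} is
\[
\bar f_n(x)=\int \pi_{M_n}f(x)\,d\Pi_n(f).
\]
We take $M_n=M$ when $|y|\le M$ almost surely, and $M_n=\log(n+2)$ when the noise is Gaussian.
\end{definition}

Thus $\Pi_n$ is the law of a random network conditioned on
\begin{equation}\label{interp}
f(x^i)=y^i,\qquad i=1,\dots,n .
\end{equation}
All our statements hold for every version of the conditional distribution. When $\Pi_n$ is carried by functions satisfying \eqref{interp} and the labels lie in $[-M_n,M_n]$, the function $\bar f_n$ satisfies \eqref{interp} as well.

\subsection{Teacher Networks}\label{sec:teach}

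Teachers appear only in the analysis. Fix integers $K\le N$. A \emph{block} is a fully connected ReLU network with one output, width at most $A$, depth at most $A\log N$, and parameters in $[-A,A]$. A \emph{stage} is a map with at most $A$ inputs and at most $A$ outputs, each output being $\pi_1$ of a sum of at most $K$ blocks. Let $\mathcal T_{K,N}$ be the set of real functions $g(x,u)$ on $\RR^d\times\RR$ that are compositions of at most $A$ stages.

A teacher $g$ produces a random label at $x$. Draw $u$ uniformly from $[0,1]$, form $(\log N)g(x,u)$, and add an independent uniform variable on $[-N^{-2},N^{-2}]$. This label has density
\begin{equation}\label{pg}
p_g(y|x)=\frac{N^2}{2}\,\Big|\big\{u\in[0,1]:\ |(\log N)g(x,u)-y|\le N^{-2}\big\}\Big| ,
\end{equation}
where the outer bars denote Lebesgue measure. With $\KL$ the Kullback--Leibler divergence, the approximation error is
\[
\mathcal E_{K,N}=\inf_{g\in\mathcal T_{K,N}}\int_\Omega \KL\big(\rho(\cdot|x)\,\|\,p_g(\cdot|x)\big)\,d\rho_\Omega(x).
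\]

\section{Main Results}\label{sec:main}

A DCNN is a deterministic function of its input. Our first result says that a random DCNN nevertheless imitates any noisy teacher on a whole sample, with a probability that depends only on the depth and on $\log N$.

\begin{theorem}\label{T1}
There is $C_0=C_0(d,s,A)$ with the following property. Let
\begin{equation}\label{size}
N\ge C_0,\qquad K\ge1,\qquad C_0K\log N\le J\le N,\qquad m\ge N^{C_0},
\end{equation}
and let $\Pi$ be $\Pi^{J,m}$ or $\Pi^*$. For every $g\in\mathcal T_{K,N}$, all separated $x^1,\dots,x^N\in\Omega$, and every Borel set $Y\subset\RR^N$,
\[
\Pi\big\{f:\ (f(x^1),\dots,f(x^N))\in Y\big\}\ \ge\ N^{-C_0J}\int_Y\prod_{i=1}^Np_g(y^i|x^i)\,dy^1\cdots dy^N .
\]
\end{theorem}

There is no upper limit on $m$, so the network may be arbitrarily overparameterized. What matters below is that the bound does not lose a constant factor for each label. Such a loss would leave an error that does not tend to zero.

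Our second result turns this into learning rates. We write $\TV$ for the total variation distance.

\begin{theorem}\label{T2}
Assume \eqref{size}, let $\Pi$ be $\Pi^{J,m}$ or $\Pi^*$, and suppose that
\[
\mathcal R:=\frac{J\log N}{N}+\mathcal E_{K,N}<\infty .
\]
With probability at least $1-A/N$, each $\Pi_n$ with $n\le N$ is carried by functions satisfying \eqref{interp}. Moreover, with $C=C(d,s,A)$,
\begin{equation}\label{tvbound}
\frac1N\sum_{n=0}^{N-1}\EE\int_\Omega \TV\big(\hat\rho_n(\cdot|x),\rho(\cdot|x)\big)^2\,d\rho_\Omega(x)\le C\,\mathcal R .
\end{equation}
If $|y|\le M$ almost surely, the average interpolator satisfies
\begin{equation}\label{meanbound}
\frac1N\sum_{n=0}^{N-1}\EE\|\bar f_n-f_\rho\|_2^2\le CM^2\,\mathcal R ,
\end{equation}
whereas a single network $f$ drawn from $\Pi_N$ satisfies
\begin{equation}\label{single}
\EE\,\Big|\,\|\pi_Mf-f_\rho\|_2^2-\varepsilon(f_\rho)\Big|\le CM^2\sqrt{\mathcal R}.
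\end{equation}
\end{theorem}

By \eqref{tvbound}, the spread of the interpolating networks at a new input estimates the entire conditional law of the label. By \eqref{single}, when $\mathcal R$ is small, most interpolators have about twice the optimal generalization error. Individually benign interpolators are therefore exceptional. By \eqref{meanbound}, the errors of the typical ones cancel on averaging. An average of $k$ independent draws also interpolates, and its expected excess error exceeds that of $\bar f_n$ by at most $M^2/k$.

For explicit rates we use the classes of Schmidt-Hieber \cite{SH}. Fix $q\ge0$, dimensions $k_0=d,k_1,\dots,k_q$, $k_{q+1}=1$, integers $1\le t_i\le k_i$, and numbers $\beta_i,B>0$. Let $\mathcal G$ consist of the functions $F_q\circ\dots\circ F_0$ with $F_i:[-1,1]^{k_i}\to[-1,1]^{k_{i+1}}$, where each coordinate of $F_i$ depends on at most $t_i$ variables and has $\beta_i$-H\"older norm at most $B$. Put
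\[
\gamma=\min_{0\le i\le q}\ \frac{\beta_i}{t_i}\prod_{l>i}\min\{\beta_l,1\}.
\]
For the H\"older class of smoothness $\beta$ on $\Omega$ we have $q=0$, $\gamma=\beta/d$, and $2\gamma/(2\gamma+1)=2\beta/(2\beta+d)$.

\begin{theorem}\label{T3}
{\rm(a)} Let $y=f_\rho(x)+\varsigma Z$, where $f_\rho\in\mathcal G$, $\varsigma>0$, and $Z$ is standard normal and independent of $x$. There is $C=C(\mathcal G,\varsigma,s,A)$ such that the following holds for all $N\ge2$. Let $\Pi=\Pi^*$, or let $\Pi=\Pi^{J,m}$ with $J=\lceil N^{1/(2\gamma+1)}\log N\rceil$ and $m\ge N^C$. Then for $1\le n\le N$ the function $\bar f_n$ interpolates the sample with probability at least $1-C/n$, and
\begin{equation}\label{minimax}
\frac1N\sum_{n=0}^{N-1}\EE\|\bar f_n-f_\rho\|_2^2\le C\,N^{-\frac{2\gamma}{2\gamma+1}}(\log N)^4 .
\end{equation}

{\rm(b)} Let $\Pi=\Pi^*$. Suppose only that $|y|\le M$ and that the laws $\rho(\cdot|x)$ have uniformly bounded densities. Then the left sides of \eqref{tvbound}, \eqref{meanbound} and \eqref{single} tend to zero as $N\to\infty$.
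\end{theorem}

For the uniform design, $N^{-2\gamma/(2\gamma+1)}$ is the minimax rate over H\"older classes \cite{Stone}. It is also the minimax rate over $\mathcal G$ when $t_i\le\min\{k_0,\dots,k_{i-1}\}$ and $B$ is large enough \cite{SH}. Averaging over $n$ does not make the problem easier. The mean of $N$ estimators that use at most $N$ observations is again such an estimator, and by convexity its risk is at most the mean of their risks. Hence \eqref{minimax} is optimal up to the logarithm.

The law $\Pi^*$ depends on neither the sample size, the class, nor the noise level. For this law, Markov's inequality on dyadic blocks of sample sizes gives
\[
\EE\|\bar f_n-f_\rho\|_2^2\le n^{-\frac{2\gamma}{2\gamma+1}}(\log n)^5
\]
for all $n$ outside a set of natural density zero, which may depend on $\rho$.

\section{Generating Independent Noise by Random DCNNs}\label{sec:noise}

This section proves Theorem \ref{T1}. We begin with an outline. The interpolator in \cite{ZH} adds hat functions of a linear feature $\xi\cdot x$, one for each sample point. Placing $N$ hats by prescribing parameters would cost a factor exponentially small in $N$. We use instead that a wide random layer already contains such hats, with tiny independent Gaussian heights.

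First, we show that one-channel layers can run simple programs when their parameters are prescribed only to polynomial precision (Subsection \ref{step1}). Second, we send the state of the program through the wide layer at a very small amplitude. The layer then acts almost linearly, and the hats add an independent perturbation to $\xi\cdot x^i$ for each $i$ (Subsection \ref{step2}). Third, $O(\log N)$ further layers amplify these perturbations into uniform variables, which are fed to the teacher (Subsection \ref{step3}).

In this section and the appendix, $c$, $C$ and implied constants depend only on $d,s,A$. We assume that $N$ is large in terms of them. Unmarked norms are $\ell^\infty$ norms and the corresponding operator norms.

\subsection{The First Step: Running programs with inexact parameters}\label{step1}

A \emph{state} is a vector $z\in\RR^R$, where $R=d+3+A^2+2A$. Its coordinates are called registers. The first $d$ hold the input, three are named $\rk,\ru,\ro$, and the rest are work registers. A \emph{gate} changes one register in one of the following ways:
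\[
z_k\leftarrow \alpha z_k+\alpha' z_l+\beta\quad(l\ne k,\ |\alpha|,|\alpha'|\le2,\ |\beta|\le4),\qquad z_k\leftarrow\sigma(z_k),\qquad z_k\leftarrow|z_k| .
\]
The \emph{slope matrix} of an affine gate is its linear part. A slope matrix of either other gate is an identity matrix whose $k$-th diagonal entry is replaced by any number in $[-1,1]$. For every gate $\mathsf G$ and all $z,z'$, we thus have $\mathsf G(z)-\mathsf G(z')=S(z-z')$ for some slope matrix $S$. A \emph{program} is a sequence of gates. It is \emph{$\Gamma$-stable}, where $\Gamma\ge1$, if every product of slope matrices of consecutive gates has norm at most $\Gamma$. Every program of $O(\log N)$ gates is $N^C$-stable, and stability constants multiply under concatenation.

Put $P_l=(d+4s)2^l$ for $1\le l\le R$, and $r=P_R+d$. The differences $P_k-P_l$ with $k\neq l$ are all distinct, and their absolute values are at least $2(d+4s)$. A vector $h$ \emph{stores} $t\in(0,\infty)^R$ if, for some offset $i_0$, we have $h_{i_0+P_l}=t_l$ for all $l$ and all other entries vanish, including the first $r$ and the last $r$. It \emph{holds} the state $z$ if it stores $\mathbf 1+\eta z$, where $\eta>0$ is the constant of the next lemma. Offsets never depend on the input. A \emph{$\delta$-perturbation} of some layers changes each of their parameters by at most $\delta$.

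\begin{lemma}\label{gates}
There is a constant $\eta\in(0,10^{-3}]$ such that the following holds for $\delta\le c$. Each part uses at most $C$ layers, with parameters bounded by $C$.

{\rm(a)} There are layers which, after any $\delta$-perturbation, send each $x\in\Omega$ to a vector holding a state within $C\delta$ of $(x_1+1,\dots,x_d+1,0,\dots,0)$.

{\rm(b)} For each gate $\mathsf G$ there are layers which, after any $\delta$-perturbation, send a vector holding $z\in[-10,10]^R$ to a vector holding a state $\tilde{\mathsf G}(z)$. For all such $z,z'$ there is a slope matrix $S$ of $\mathsf G$ with
\[
\|\tilde{\mathsf G}(z)-\mathsf G(z)\|\le C\delta,\qquad \|\tilde{\mathsf G}(z)-\tilde{\mathsf G}(z')-S(z-z')\|\le C\delta\|z-z'\| .
\]
The identity gate can be realized with exactly two layers, and also with exactly three.
\end{lemma}

The proof is in Appendix A. The last sentence lets us pad a construction to a prescribed depth. Next we control the accumulation of errors.

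\begin{lemma}\label{stable}
Let $\mathsf P$ be the map computed by a $\Gamma$-stable program of $L$ gates. Let $\tilde{\mathsf P}$ be the map computed by a $\delta$-perturbation of its layers, where $\delta\le c/(L\Gamma)$. Suppose that the exact runs from $z$ and $z'$ stay in $[-9,9]^R$. Then there are slope matrices $S_1,\dots,S_L$ of the gates with
\[
\|\tilde{\mathsf P}(z)-\mathsf P(z)\|\le CL\Gamma\delta,\qquad
\|\tilde{\mathsf P}(z)-\tilde{\mathsf P}(z')-S_L\cdots S_1(z-z')\|\le CL\Gamma^2\delta\|z-z'\| .
\]
\end{lemma}

\begin{proof}
Let $e_j$ be the difference between the perturbed and the exact state after $j$ gates. As long as the perturbed run is in $[-10,10]^R$, Lemma \ref{gates} gives $e_j=S_j'e_{j-1}+O(\delta)$ with slope matrices $S'_j$. Hence $\|e_j\|\le CL\Gamma\delta\le1$, and the run never leaves that cube.

Let $\Delta_j$ be the difference between the two perturbed runs. Then $\Delta_j=S_j\Delta_{j-1}+O(\delta\|\Delta_{j-1}\|)$, and so
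\[
\|\Delta_j-S_j\cdots S_1\Delta_0\|\le CL\Gamma\delta\max_i\|\Delta_i\| .
\]
Since $CL\Gamma\delta\le1/2$, this gives $\max_i\|\Delta_i\|\le2\Gamma\|\Delta_0\|$, and the second bound follows.
\end{proof}

\begin{lemma}\label{teacher}
For every $g\in\mathcal T_{K,N}$ there is a $\Gamma_1$-stable program of at most $CK\log N$ gates, with $\Gamma_1=N^C$, which writes $g(x,\ru)$ into $\ro$ and otherwise changes only work registers. Here $x$ denotes the content of the input registers. A run that starts in $[-9,9]^R$ with $\|x\|,|\ru|\le2$ stays in $[-9,9]^R$.
\end{lemma}

\begin{proof}
For such inputs, every partial sum that occurs in a block or in a sum of $K$ blocks is bounded by some $2^{a_0}\le N^C$. By homogeneity of $\sigma$, we may compute all these quantities multiplied by $2^{-a_0}$.

Give each output of each stage its own accumulator, and treat these at most $A^2$ outputs in order. Set the accumulator to zero. For each block, set the $2A$ remaining work registers to zero, evaluate the block in them layer by layer, and add the result to the accumulator. This takes $O(\log N)$ gates per block. Then apply the map $t\mapsto\pi_1(2t)=1-\sigma(2-\sigma(2t+1))$ to the accumulator $a_0$ times, which leaves $\pi_1$ of the sum. Copy the last output to $\ro$.

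While one sum is being formed, its inputs do not change and its accumulator feeds no other register. The $2A$ work registers forget their past at the start of each block. Every product of slope matrices within this part therefore has norm at most $KN^C$. The program is a concatenation of boundedly many such parts and boundedly many parts of length $O(\log N)$.
\end{proof}

\subsection{The Second Step: Finding hat functions in the wide layer}\label{step2}

Call $(w_k,b_k,v_k)_{k\le m}$ the \emph{wide parameters}, and let $e_\rk$ be the coordinate vector of the register $\rk$.

\begin{proposition}\label{wide}
Let $\lambda=N^{-3A-3}$, let $\epsilon=2^{-a}\le N^{-6}$ with $a$ an integer, and let $\delta\le\epsilon^2\lambda$ and $m\ge N^2/(\epsilon\lambda)$. There are target values, bounded by $C$, for the parameters of layer $J$, for $b^{(J+2)}$, and for the parameters of the next $a+2$ layers, with the following property.

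Fix these parameters within $\delta$ of their targets. Suppose that on input $x^i$ layer $J-1$ holds $z^i\in[-5,5]^R$, and that
\begin{equation}\label{gap}
|z^i_\rk-z^{i'}_l|\ge N^{-3A-2}/(2d)\qquad\text{whenever }(i',l)\ne(i,\rk).
\end{equation}
Then on the Gaussian space of the wide parameters there are a $\sigma$-field $\mathcal F$, an event $E\in\mathcal F$ of probability at least $c\,\delta^{(s+1)(s+2)}$, and variables $G_1,\dots,G_N$ such that:
\begin{enumerate}
\item On $E$, the $G_i$ are independent and standard normal conditionally on $\mathcal F$.
\item On $E\cap\{\max_i|G_i|\le N\}$, layer $J+a+4$ holds on input $x^i$ the state $\tilde z^i+\tau_iG_ie_\rk$. Here $\tilde z^i$ and $\tau_i$ are $\mathcal F$-measurable, and
\[
\tau_i\ge c\,\epsilon^{1/2}\lambda^{3/2},\qquad \|\tilde z^i+\tau_iG_ie_\rk-z^i\|\le CN^2\epsilon^{1/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
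The target for layer $J$ is the filter $(\epsilon,0,\dots,0)$ with bias $\epsilon/8$. On input $x^i$, layer $J$ then stores $(\epsilon\theta_{il})_l$, where $\theta_{il}=7/8+\eta z^i_l+O(\delta/\epsilon)\in[3/4,1]$. By \eqref{gap}, the number $\theta_i:=\theta_{i\rk}$ is at distance at least $10\lambda$ from every other $\theta_{i'l}$.

\emph{Sorting the channels.} Let $\omega_k=\|w_k\|$. Every entry of $w_k*h^{(J)}$ is at most $\epsilon\omega_k$ in absolute value. Call channel $k$ \emph{linear} if $b_k<-2\epsilon\omega_k$, and \emph{rough} if $|b_k|\le2\epsilon\omega_k$. On the sample, linear channels act affinely, rough channels have entries at most $3\epsilon\omega_k$, and all other channels vanish. For $w_{k,0}\in[1,2]$ put $\kappa_k=b_k/(\epsilon w_{k,0})$, and define the disjoint intervals
\[
I_{i1}=\theta_i+\lambda[-2,-1],\qquad I_{i2}=\theta_i+\lambda[0,1],\qquad I_{i3}=\theta_i+\lambda[2,3].
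\]
With probability at least $1/2$, the variables $(w_k,b_k)$ have the following three properties.
\begin{itemize}
\item[(i)] With $\chi_k=(-b_k,w_k)$, the matrix $m^{-1}\sum_{k\text{ linear}}\chi_k\chi_k^T$ has its eigenvalues in $[1/4,1]$.
\item[(ii)] We have $m^{-1}\sum_{k\text{ rough}}\omega_k^2\le C\epsilon$.
\item[(iii)] For all $i,j$ there are at least $L=\lceil cm\epsilon\lambda\rceil$ channels with $w_{k,0}\in[1,2]$ and $\kappa_k\in I_{ij}$.
\end{itemize}
Indeed, the matrix in (i) has mean $\frac12I+O(\epsilon)$ and entries of variance $O(1/m)$. The sum in (ii) has mean $O(\epsilon)$, so Markov's inequality applies. Each count in (iii) is binomial, with mean at least $2cm\epsilon\lambda\ge2cN^2$ for small $c$. Chebyshev's inequality and a union bound handle these $3N$ counts. Fix the $(w_k,b_k)$ with these properties.

\emph{The hat functions.} Choose a set $H_{ij}$ of exactly $L$ channels as in (iii). These sets are disjoint and consist of rough channels. Let $\bar\kappa_{ij}$ be the mean of $\kappa_k$ over $H_{ij}$, and set
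\[
\alpha_{i1}=1,\qquad \alpha_{i3}=\frac{\bar\kappa_{i2}-\bar\kappa_{i1}}{\bar\kappa_{i3}-\bar\kappa_{i2}}\in(0,3],\qquad \alpha_{i2}=-1-\alpha_{i3}.
\]
Then $\sum_j\alpha_{ij}=\sum_j\alpha_{ij}\bar\kappa_{ij}=0$. Hence the function
\[
\phi_i(\theta)=\sum_{j=1}^3\frac{\alpha_{ij}}L\sum_{k\in H_{ij}}\sigma(\theta-\kappa_k)
\]
vanishes outside $\theta_i+\lambda[-2,3]$, and $\phi_i(\theta_i)=\theta_i-\bar\kappa_{i1}\ge\lambda$.

In the space of the filters $v_k$ of the rough channels, let $e^i$ have the entry $\alpha_{ij}/(Lw_{k,0})$ at the coordinate $v_{k,0}$ for $k\in H_{ij}$, and zeros elsewhere. The $e^i$ are orthogonal, and $\|e^i\|_2\le6/\sqrt L$. Write the vector of these filters as $v^\perp+\sum_iG_ie^i/\|e^i\|_2$, with $v^\perp$ orthogonal to all $e^i$. The $G_i$ are independent standard normal variables, and they are independent of $v^\perp$.

Adding $e^i$ to the filters changes the pre-activation of layer $J+2$, on input $x^{i'}$ and at the position of register $l$, by $m^{-1/2}\epsilon\,\phi_i(\theta_{i'l})$. So among all register positions and all sample points, $G_i$ affects only register $\rk$ on input $x^i$. Its coefficient there is at least $\epsilon\lambda\sqrt{L/m}/6\ge c(\epsilon\lambda)^{3/2}$.

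\emph{The rough channels are small.} By (ii), their contribution to any pre-activation of layer $J+2$ is a linear functional of their filters with Euclidean norm at most $C\epsilon^{3/2}$. There are at most $CN^2$ pairs of a sample point and a position. With probability at least $1/2$, the vector $v^\perp$ therefore contributes at most $N\epsilon^{3/2}$ in absolute value to each of them. If also $\max_i|G_i|\le N$, each total rough contribution is at most $N^2\epsilon^{3/2}$ in absolute value.

\emph{The linear channels copy the state.} For $0\le j\le s$ put
\[
(X_j,X_{j0},\dots,X_{js})=m^{-1/2}\sum_{k\text{ linear}}v_{k,j}\,\chi_k .
\]
These vectors are independent Gaussians with the covariance in (i), and they are independent of the rough filters. With probability at least $c\,\delta^{(s+1)(s+2)}$, all $X_j$ and $X_{00}$ are within $\delta$ of $1$, and all other $X_{jj'}$ are within $\delta$ of $0$. The linear channels then contribute at position $p$ the amount
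\[
\sum_{j:\ 1\le p-j\le d+(J+1)s}\Big(X_j+\sum_{j'}X_{jj'}h^{(J)}_{p-j-j'}\Big)=n_p+h^{(J)}_p+O(\delta).
\]
Here $n_p\le s+1$ is the number of terms, and $n_p=s+1$ at the register positions. Take $s+1+\epsilon/8$ as the target for $b^{(J+2)}$. Then layer $J+2$ vanishes off the registers and stores $\epsilon\,\big(3/4+\eta z^i_l+O(N^2\epsilon^{1/2})\big)_l$.

\emph{Restoring the scale.} For $1\le j\le a$, the target for layer $J+2+j$ is the filter $(2,0,\dots,0)$ with bias $2^j\epsilon/(8a)$. Together these layers send a stored value $\epsilon t$ to $t-1/8$. Two more layers add $3/8$ to every stored value (Lemma \ref{pointwise} in Appendix A). All pre-activations in these layers are at least $c\epsilon/a$ in absolute value, and a $\delta$-perturbation preserves their signs. The registers are too far apart to interact. Each is thus transformed by its own affine map, with slope at least $1/(2\epsilon)$ and with an error $O(\delta/\epsilon)$.

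Let $\mathcal F$ be generated by the $(w_k,b_k)$, by $v^\perp$, and by the filters $v_k$ of the channels that are not rough. Let $E$ be the intersection of the three events used above. Both assertions follow.
\end{proof}

\subsection{The Third Step: Amplifying the hats into labels}\label{step3}

Let $\Lambda(u)=1-|2u-1|$ be the tent map, which takes three gates. Its iterate $\Lambda^j$ maps each dyadic interval of length $2^{-j}$ in $[0,1]$ affinely onto $[0,1]$.

\begin{proof}[Proof of Theorem \ref{T1}]
If $\xi$ is uniform on $[-1,1]^d$, then $|\xi\cdot(x^i-x^{i'})|<N^{-3A-2}$ has probability at most $N^{-2}$ for each pair $i\neq i'$. Fix a $\xi$ for which this happens for no pair. With $\Gamma_1$ from Lemma \ref{teacher}, choose in this order integers $a,a_1,a_2=O(\log N)$ such that, with $\epsilon=2^{-a}$,
\begin{equation}\label{choices}
\epsilon^{1/2}\,\Gamma_1\le N^{-6},\qquad 2^{-a_1}\le N^{-2}\epsilon^{1/2}\lambda^{3/2},\qquad 2^{a_2}\ge4N^3\,\Gamma_1\log N .
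\end{equation}
Last, let $\delta=N^{-C}$ with $C$ sufficiently large, and assume $m\ge N^2/(\epsilon\lambda)$.

\emph{The targets.} Layers $1,\dots,J-1$ load the input by Lemma \ref{gates}(a), subtract $1$ from the input registers, and set $\rk=3+\xi\cdot x/d\in[2,4]$. They are padded with identity gates. The layers of Proposition \ref{wide} come next. With $H=N^{-2}+N^{-3}$, the remaining layers run the program
\[
\ru\leftarrow\frac{\rk-1}4;\qquad \ru\leftarrow\Lambda^{a_1}(\ru);\qquad \ro\leftarrow g(x,\ru);\qquad \ru\leftarrow\Lambda^{a_2}(\ru);\qquad \ro\leftarrow\ro+\frac{H(2\ru-1)}{\log N},
\]
again padded with identity gates. This program is $N^C$-stable, and by \eqref{size} it fits into the available depth. The target output layer returns $(\log N)\,\ro$.

We have prescribed at most $CJ$ parameters. Two of the targets are $O(\log N)$ and the others are $O(1)$. The probability that all these parameters lie within $\delta$ of their targets is at least $(c\delta)^{CJ}e^{-C(\log N)^2}\ge N^{-CJ}$. Fix such parameters. By Lemma \ref{stable}, condition \eqref{gap} holds. Condition on $\mathcal F$ and suppose that $E$ occurs.

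\emph{One label.} Let $u_0$ be the value of $(\rk-1)/4$ in the state $\tilde z^i+\tau_iG_ie_\rk$. It is Gaussian with standard deviation $\tau_i/4$, and for $|G_i|\le N$ it ranges over an interval $U\subset[0,1]$. When all $|G_{i'}|\le N$, we have $f(x^i)=B_i(u_0)$ for a fixed function $B_i$ on $U$.

The input registers are within $CN^2\epsilon^{1/2}$ of $x^i$, and $g$ is $\Gamma_1$-Lipschitz. The first bound of Lemma \ref{stable} and \eqref{choices} therefore give
\begin{equation}\label{close}
\Big|B_i(u_0)-(\log N)\,g\big(x^i,\Lambda^{a_1}(u_0)\big)-H\big(2\Lambda^{a_1+a_2}(u_0)-1\big)\Big|\le\tfrac12N^{-3}.
\end{equation}
Whatever slope matrices are chosen, each tent map multiplies a difference in $\ru$ by at most $2$. The second bound of Lemma \ref{stable} thus shows that the Lipschitz constant of $B_i$ is at most
\begin{equation}\label{lip}
2H\,2^{a_1+a_2}+2^{a_1}\Gamma_1\log N+1\ \le\ \Theta:=2N^{-2}(1+2/N)\,2^{a_1+a_2}.
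\end{equation}

Let $I\subset U$ be a dyadic interval of length $2^{-a_1}$, and divide it into $2^{a_2}$ equal closed cells. Their images under $\Lambda^{a_1}$ have length $2^{-a_2}$ and cover $[0,1]$. Fix $y\in\RR$. Suppose that the image of a cell contains a point $u$ with $|(\log N)g(x^i,u)-y|\le N^{-2}$. On this image, $(\log N)g(x^i,\cdot)$ varies by at most $N^{-3}/4$. At the two ends of the cell, $\Lambda^{a_1+a_2}$ takes the values $0$ and $1$. By \eqref{close}, $B_i\le y$ at one end and $B_i\ge y$ at the other, so $B_i$ takes the value $y$ on the cell. By \eqref{pg}, this happens for at least $2^{a_2}\cdot2N^{-2}p_g(y|x^i)$ cells.

A $\Theta$-Lipschitz map increases Lebesgue measure by a factor of at most $\Theta$. Summing over the cells, we obtain for every Borel set $Y_i\subset\RR$
\[
\frac{|I\cap B_i^{-1}(Y_i)|}{|I|}\ \ge\ \frac{2^{a_1}}\Theta\sum_{\rm cells}|Y_i\cap B_i({\rm cell})|\ \ge\ \frac1{1+2/N}\int_{Y_i}p_g(y|x^i)\,dy .
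\]
The Gaussian density of $u_0$ is unimodal and bounded by $C/\tau_i$. Its lower Riemann sum over the intervals $I\subset U$ is thus at least $1-C2^{-a_1}/\tau_i-\PP(|G_i|>N-1)$, which exceeds $1-1/N$ by \eqref{choices}. Consequently,
\[
\PP\big(|G_i|\le N,\ B_i(u_0)\in Y_i\ \big|\ \mathcal F\big)\ge(1-3/N)\int_{Y_i}p_g(y|x^i)\,dy .
\]

\emph{All labels.} The $G_i$ are conditionally independent. Hence the conditional law of $(f(x^i))_{i\le N}$ dominates $(1-3/N)^N\bigotimes_ip_g(\cdot|x^i)$, and $(1-3/N)^N\ge e^{-4}$. Multiplying by the probabilities of $E$ and of the prescribed parameters proves the theorem for $\Pi^{J,m}$. Finally, $\Pi^*\ge N^{-C}\,\Pi^{J,m}$ for $m=\lceil N^2/(\epsilon\lambda)\rceil$, so the theorem holds for $\Pi^*$ too.
\end{proof}

\section{Learning Rates of the Average Interpolator}\label{sec:rates}

We first derive Theorem \ref{T2} from Theorem \ref{T1}. We then estimate the approximation error and prove Theorem \ref{T3}. The chain rule for $\KL$ and the variational inequality $\int\psi\,dP\le\KL(P\|Q)+\log\int e^\psi dQ$ can be found in \cite{DE}.

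\subsection{Proof of Theorem \ref{T2}: From the prior to the excess error}

\begin{proof}[Proof of Theorem \ref{T2}]
Choose $g\in\mathcal T_{K,N}$ whose mean divergence is at most $\mathcal R$. For $\mathbf x=(x^1,\dots,x^N)$, let $P_{\mathbf x}=\bigotimes_i\rho(\cdot|x^i)$, and let $\mu_{\mathbf x}$ be the law of $(f(x^i))_{i\le N}$ under $\Pi$. Let $\mathcal S$ be the event that $\mathbf x$ is separated. On $\mathcal S$, Theorem \ref{T1} gives
\[
\KL(P_{\mathbf x}\|\mu_{\mathbf x})\le C_0J\log N+\sum_{i=1}^N\KL\big(\rho(\cdot|x^i)\|p_g(\cdot|x^i)\big).
\]
Therefore
\begin{equation}\label{klbound}
\EE\big[\mathbf 1_{\mathcal S}\,\KL(P_{\mathbf x}\|\mu_{\mathbf x})\big]\le(C_0+1)N\mathcal R .
\end{equation}
In particular, $P_{\mathbf x}\ll\mu_{\mathbf x}$ almost surely on $\mathcal S$. For $\mu_{\mathbf x}$-almost all labels, each $\Pi_n$ is carried by functions satisfying \eqref{interp}. This proves the first assertion.

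Under $\mu_{\mathbf x}$, the conditional law of coordinate $n+1$ given the first $n$ is $\hat\rho_n(\cdot|x^{n+1})$. The chain rule and Pinsker's inequality give
\[
\KL(P_{\mathbf x}\|\mu_{\mathbf x})\ge2\sum_{n=0}^{N-1}\EE\Big[\TV\big(\hat\rho_n(\cdot|x^{n+1}),\rho(\cdot|x^{n+1})\big)^2\,\Big|\,\mathbf x\Big].
\]
Use \eqref{klbound} on $\mathcal S$, and use $\TV\le1$ on its complement, which has probability at most $A/N$. Since $x^{n+1}$ is independent of the first $n$ observations, \eqref{tvbound} follows. If $|y|\le M$, then $|\bar f_n(x)-f_\rho(x)|\le2M\,\TV(\hat\rho_n(\cdot|x),\rho(\cdot|x))$, which gives \eqref{meanbound}.

For \eqref{single}, put $\psi(x,y)=(\pi_My-f_\rho(x))^2/(4M^2)\in[0,1]$ and
\[
\Delta(\mathbf x,f)=\frac1N\sum_{i=1}^N\psi(x^i,f(x^i))-\int_\Omega\psi(x,f(x))\,d\rho_\Omega .
\]
Under $Q=\rho_\Omega^N\otimes\Pi$, Hoeffding's lemma shows that $\Delta$ is sub-Gaussian with variance proxy $1/N$. Hence $\int e^{N\Delta^2/4}dQ\le\sqrt2$. Let $P$ be the law of $(\mathbf x,f)$ given $\mathcal S$, when the sample has law $\rho^N$ and $f$ is drawn from $\Pi_N$. Given $\mathbf x$, the law of this $f$ has density $(dP_{\mathbf x}/d\mu_{\mathbf x})(f(x^1),\dots,f(x^N))$ with respect to $\Pi$. Thus
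\[
\KL(P\|Q)=\log\frac1{\PP(\mathcal S)}+\EE\big[\KL(P_{\mathbf x}\|\mu_{\mathbf x})\,\big|\,\mathcal S\big]\le CN\mathcal R ,
\]
and the variational inequality gives $\int\Delta^2dP\le C\mathcal R$. On $\mathcal S$ we have $f(x^i)=y^i$. The variable $N^{-1}\sum_i\psi(x^i,y^i)$ has mean $\varepsilon(f_\rho)/(4M^2)$ and variance at most $1/N$, while $\int\psi(x,f(x))d\rho_\Omega=\|\pi_Mf-f_\rho\|_2^2/(4M^2)$. This proves \eqref{single}.
\end{proof}

\subsection{Estimating the approximation error}

We use Yarotsky's multiplication network \cite{Yar}, in the form of \cite[Lemma A.2]{SH}. A ReLU network of width $6$, depth $j+4$ and parameters in $[-1,1]$ approximates the product on $[0,1]^2$ within $2^{-j}$. Consider a polynomial of bounded degree, with bounded coefficients, in boundedly many variables on a bounded set. For any fixed $C$, it follows that one block approximates it within $N^{-C}$, provided $A$ is large enough. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $T=\sqrt{6\log N}$.

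\begin{lemma}\label{approx}
Fix $\mathcal G$ and $\alpha>0$. If $A$ and $N$ are large enough in terms of these, and $N^\alpha\le K\le N$, the following hold.

{\rm(a)} Each $F\in\mathcal G$ is within $C(\mathcal G)K^{-\gamma}$, uniformly on $\Omega$, of a composition of $q+1$ stages.

{\rm(b)} The function $\pi_{2T}\Phi^{-1}$ is within $N^{-4}$, uniformly on $[0,1]$, of a sum of $K$ blocks.
\end{lemma}

\begin{proof}
(a) This is the construction of \cite{Yar}. Take a $\beta$-H\"older function of $t$ variables and a uniform grid with at most $K$ nodes and mesh $O(K^{-1/t})$. Multiply the Taylor polynomial at each node by the tensor product hat function of that node, and sum. The error is $O(K^{-\beta/t})$. Each term is a polynomial in the coordinates and in $t$ univariate hats, and a hat takes $O(\log K)$ layers with bounded weights. So each term can be replaced by a block.

Apply this to every coordinate of every $F_i$. Truncation does not increase the errors. Since $F_l$ is H\"older continuous with exponent $\min\{\beta_l,1\}$, the error of the composition is at most
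\[
C\sum_i\big(K^{-\beta_i/t_i}\big)^{\prod_{l>i}\min\{\beta_l,1\}}\le CK^{-\gamma}.
\]

(b) Cut $[-2T,2T]$ into $K$ intervals $[z_j,z_{j+1}]$ of length $\ell=4T/K$. Put $u_j=\Phi(z_j)$ and $\ell_j=u_{j+1}-u_j\ge N^{-14}$. With $\psi_j(v)=\Phi^{-1}(u_j+\ell_jv)-z_j$ for $v\in[0,1]$, we have
\[
\pi_{2T}\Phi^{-1}(u)=-2T+\sum_j\psi_j\Big(\min\big\{1,\sigma(u-u_j)/\ell_j\big\}\Big).
\]
By induction, the $k$-th derivative of $\Phi^{-1}$ at $\Phi(z)$ is $\varphi(z)^{-k}$ times a polynomial in $z$ of degree less than $k$. Since $\ell T\le1$, we have $\ell_j\le C\ell\varphi(z)$ on $[z_j,z_{j+1}]$. Hence $|\psi_j^{(k)}|\le C_k(\ell T)^k\le C_kN^{-\alpha k/2}$. A Taylor polynomial of fixed degree with bounded coefficients thus approximates $\psi_j$ within $N^{-6}$. The argument of $\psi_j$ is computed exactly by $O(\log N)$ layers with bounded weights. So each term is within $N^{-5}$ of a block, and the constant can be added to one of the blocks.
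\end{proof}

\subsection{Proof of Theorem \ref{T3}: Minimax rates and consistency}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) We may increase $A$ and assume that $N$ is large. Take $J$ as in the statement, for either choice of $\Pi$. Put $K=\lfloor J/(C_0\log N)\rfloor\asymp N^{1/(2\gamma+1)}$, so that \eqref{size} holds. Let $\hat f$ and $\hat q$ be the approximations of $f_\rho$ and $\pi_{2T}\Phi^{-1}$ from Lemma \ref{approx}, and put
\[
g(x,u)=\frac{\hat f(x)+\varsigma\hat q(u)}{\log N}.
\]
Then $|g|\le1$ on $\Omega\times[0,1]$. Carrying $u$ through the stages of $\hat f$ shows that $g$ agrees there with a member of $\mathcal T_{K,N}$.

Let $\rho'$ be obtained from $\rho$ by conditioning on $|Z|\le T$, an event of probability at least $1-2N^{-3}$. Let $\varphi_\varsigma$ be the density of $\varsigma Z$. If $|y-f_\rho(x)|\le\varsigma T$, then $|y-\hat f(x)|+1\le2\varsigma T$, and \eqref{pg} gives
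\[
p_g(y|x)\ge\frac{N^2}2\,\PP\big(|\hat f(x)+\varsigma Z-y|\le N^{-2}-\varsigma N^{-4}\big)\ge\Big(1-\frac1N\Big)\varphi_\varsigma\big(y-\hat f(x)\big).
\]
The truncated noise has mean zero. Therefore
\[
\KL\big(\rho'(\cdot|x)\|p_g(\cdot|x)\big)\le\frac{(\hat f(x)-f_\rho(x))^2}{2\varsigma^2}+\frac CN\le CN^{-\frac{2\gamma}{2\gamma+1}}.
\]
Theorem \ref{T2} applies to $\rho'$ with $\mathcal R\le CN^{-2\gamma/(2\gamma+1)}(\log N)^2$. The laws of the samples from $\rho$ and $\rho'$ are within $2N^{-2}$ in total variation, and so are the conditional laws of a label. Hence \eqref{tvbound} holds for $\rho$ with a bound of the same order. For the same reason, the $\Pi_n$ are carried by interpolators with probability at least $1-C/N$. Also $\max_{i\le n}|y^i|\le M_n$ with probability at least $1-C/n$, which proves the interpolation claim.

Finally,
\[
|\bar f_n(x)-f_\rho(x)|\le2M_n\,\TV\big(\hat\rho_n(\cdot|x),\rho(\cdot|x)\big)+\EE\,\sigma\big(1+\varsigma|Z|-M_n\big).
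\]
The last term is square summable in $n$, and $M_n\le\log(N+1)$ for $n<N$. This gives \eqref{minimax}.

(b) Fix $\theta\in(0,1)$, and write $\rho(y|x)$ for the conditional density. Take a shifted dyadic grid in $\RR^d$ whose hyperplanes are all $\rho_\Omega$-null, and the dyadic partitions of $[-M-1,M+1]$. Average $\rho(y|x)$ over the product cells with respect to $\rho_\Omega\otimes dy$, using the uniform density on cubes of mass zero. Mix the result with the uniform density on $[-M-1,M+1]$, giving the latter weight $\theta$, and call the mixture $p(y|x)$. By martingale convergence and bounded convergence, a fine enough partition gives
\[
\int_\Omega\KL\big(\rho(\cdot|x)\|p(\cdot|x)\big)\,d\rho_\Omega\le\theta-\log(1-\theta).
\]

On each cube $Q$ of this partition, the quantile function of $p(\cdot|x)$ is $-M-1+q_Q(u)$. Here $q_Q$ is nondecreasing, vanishes for $u\le0$, and is a finite combination of functions $\sigma(u-u')$. Define
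\[
(\log N)\,g(x,u)=-M-1+\sum_Qq_Q\big(u-N\,\mathrm{dist}_{\ell^1}(x,Q)\big).
\]
For large $N$ this agrees on $\Omega\times[0,1]$ with a member of $\mathcal T_{K,N}$, where $K$ does not depend on $N$. For every $x$, the right side increases in $u$ from $-M-1$ to at least $M+1$, with slope bounded independently of $N$. So $p_g$ is bounded below on $\Omega\times[-M,M]$, uniformly in $N$. Moreover, $p_g\to p$ almost everywhere as $N\to\infty$. The reverse Fatou lemma gives $\limsup_N\mathcal E_{K,N}\le\theta-\log(1-\theta)$. Apply Theorem \ref{T2} with $J=\lceil C_0K\log N\rceil$, and let $\theta\to0$.
\end{proof}

\section{Related Work, Discussions, and Conclusions}\label{sec:disc}

The existence of interpolating networks with good rates was proved for fully connected networks in \cite{LWZ} and for DCNNs in \cite{ZH}. Minimax optimal interpolating estimators have been built from singular kernels \cite{BRT}, including an adaptive version \cite{CST}, and from kernels and activations with an added spiky part \cite{Haas}. For CNNs, nearly minimax rates are known for least squares under constraints on the weights. This covers residual networks \cite{OS} and networks with a fixed number of channels when $\beta<(d+3)/2$ \cite{YFZ}. Results on Bayesian networks such as \cite{PR} put the noise into the likelihood. Those least squares and Bayesian estimators do not interpolate. In Theorem \ref{T3} the labels are fitted exactly, the activation is the ordinary ReLU, and nothing in the estimator represents noise.

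Random interpolating networks were shown to generalize for noiseless labels and a narrow teacher in \cite{Buz}. The closest earlier result with noise is due to Harel et al.\ \cite{Harel}. They treat classification by threshold networks with binary weights, and show that label flips of rate $\epsilon$ lead to an error close to $2\epsilon(1-\epsilon)$. Inequality \eqref{single} is a regression analogue, and its proof is an information bound in the same spirit. Their lower bound on the probability of interpolation comes from counting bits, which is not available for real weights and real labels. For regression with corrupted labels, Madhow and Wang \cite{MW} prove a bound with a risk floor that does not vanish. Zero-noise posteriors have been analyzed for deep linear networks \cite{HZ} and for linear classifiers \cite{CE}. We know of no earlier proof that the zero-noise posterior mean of a ReLU network attains minimax rates on noisy data. Inequality \eqref{tvbound} is a form of the distributional generalization conjectured for trained classifiers in \cite{NB}. The view that averaging interpolators removes the noise was proposed for forests and boosting in \cite{Wyner}.

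Several of our tools are borrowed. The factorization of filters is from \cite{Zhou}, hat functions of a linear feature are from \cite{ZH}, and sums of narrow blocks appear in \cite{Yar,OS}. Tent maps were used to produce several uniform variables from one in \cite{BT}. The passage from prior mass to cumulative risk is Barron's argument \cite{Barron,YB}. The new ingredient is Theorem \ref{T1}, which shows that the weights of a random network supply independent continuous noise at almost no cost in probability.

The results have limits. The bounds for $\bar f_n$ are averaged over $n$, and we do not know whether exceptional sample sizes really occur. The explicit rates are proved for Gaussian noise, while for general noise we have only the oracle inequality and consistency. The exponent in $m\ge N^{C_0}$ is far from optimized, and the constants depend on $d$. We give no efficient way of sampling from $\Pi_n$, and we make no claim about gradient descent or about an arbitrary empirical risk minimizer. Within these limits, the theorems describe the set of interpolating DCNNs: a typical member doubles the optimal error, and the average of the members learns at the minimax rate.

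\section*{Appendix A}

We identify a filter $w$ with the polynomial $\sum_jw_j\zeta^j$, so that convolution becomes multiplication.

\subsection*{A.1\quad Two elementary operations}

\begin{lemma}\label{nearid}
There is $\nu_0\in(0,1/16]$ with the following property. Let $V=\sum_{|j|\le r}V_j\zeta^j$ be real, with $\|V\|_1\le\nu_0$. Then there are $2r+2$ layers with bounded parameters that act as follows on every vector $h$ whose entries lie in $\{0\}\cup[1/2,2]$ and whose first and last $r$ entries vanish. Up to a shift by $r$, the output equals $h+V*h-1/4$ on the support of $h$ and vanishes elsewhere. All pre-activations are at least $c$ in absolute value.
\end{lemma}

\begin{proof}
Let $W=\zeta^r(1+V)$, a polynomial of degree at most $2r$. A nonzero root satisfies $1\le\nu_0\max\{|\zeta|^r,|\zeta|^{-r}\}$. So every root has modulus at most $\nu_0^{1/r}$ or at least $\nu_0^{-1/r}$. By Rouch\'e's theorem, exactly $r$ roots are small. Write
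\[
W=\kappa\prod_{\rm small}(\zeta-\zeta_i)\prod_{\rm large}(1-\zeta/\zeta_i).
\]
Evaluation at $\zeta=1$ shows that $\kappa\to1$ as $\nu_0\to0$, uniformly in $V$. Put $\omega=1/(56(2r+1))$, pair conjugate roots, and pad with factors $1$. For small $\nu_0$, this writes $W$ as a product of $2r+1$ real polynomials of degree at most $2$. The $j$-th factor is within $\omega$ in $\ell^1$ of a monomial $\zeta^{e_j}$, and $\sum_je_j=r$.

Use these factors as filters, each with bias $-4\omega$. If the input of such a layer has entries in $[0,3]$, its pre-activation exceeds the shifted input by an amount in $[\omega,7\omega]$ at every position. By induction, all these layers act affinely, and their output exceeds the shift of $h$ by at most $1/8$.

This output is $W*h$ plus the contributions of the biases. The bias of the $j$-th layer contributes $4\omega W_j*\mathbf 1$, where $W_j$ is the product of the later filters and $\mathbf 1$ is the all-ones vector of that layer. At a position $i+r$ with $h_i\ne0$, only the entries $i-r,\dots,i+r$ of $\mathbf 1$ are involved, and all of them exist. The contribution there is thus $4\omega W_j(1)>0$, whatever $i$ is. Let $b_0$ be the sum of these numbers. A last layer with filter $1$ and bias $b_0+1/4$ has pre-activations $h+V*h-1/4\ge1/8$ on the shifted support, and at most $-1/8$ elsewhere.
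\end{proof}

\begin{lemma}\label{pointwise}
Let $\psi(t)=\alpha\,(t-\kappa\,\sigma(t-\tau))-\beta$, with $\alpha\in[1,33]$, $\kappa\in[0,3]$, $\tau\in[1/16,2]$ and $\beta\in[1/8,3]$. Two layers with bounded parameters send a vector storing $t\in[1/8,2]^R$ to a vector storing $(\psi(t_l))_l$, provided that all $\psi(t_l)\ge1/8$. For each $l$, one neuron has pre-activation $10^{-4}(t_l-\tau)$. All other pre-activations are at least $c$ in absolute value.

In particular, for $|\theta|\le1$, the choice $(\alpha,\kappa,\tau,\beta)=(33,\,32/33,\,1/16,\,2-\theta)$ adds $\theta$ to every stored value.
\end{lemma}

\begin{proof}
Let $\mu=10^{-4}$. The first layer has filter $1+\mu\zeta$ and bias $\mu\tau$. A value $t$ at position $p$ becomes $t-\mu\tau$ at $p$ and $\mu\sigma(t-\tau)$ at $p+1$. All other pre-activations equal $-\mu\tau$.

The second layer has filter $\alpha(\zeta-\kappa/\mu)$ and bias $\beta-\alpha\mu\tau$. Its pre-activation at $p+1$ is $\psi(t)$. All its other pre-activations are at most $\alpha\mu(2+\tau)-\beta\le-1/16$.
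\end{proof}

\subsection*{A.2\quad Proof of Lemma \ref{gates}}

\begin{proof}
Put $\nu=\nu_0/(3R)$ and $\eta=\min\{10^{-3},\nu/8\}$.

\emph{Part (b), exact parameters.} We build the gates from operations on the stored vector $t=\mathbf 1+\eta z$.

1. For $|\theta|\le\nu_0$ and $t\in[1/2,2]^R$, apply Lemma \ref{nearid} with $V=\theta\zeta^{P_k-P_l}$, and then add $1/4$ to all stored values. The differences of the positions are distinct, so the only effect is $t_k\leftarrow t_k+\theta t_l$.

2. For $|\theta|\le1/8$ and $t\in[3/4,3/2]^R$, add $\theta$ to all stored values, apply $t_k\leftarrow t_k+\nu_0t_l$, subtract $\theta$ from all stored values, and apply $t_k\leftarrow t_k-\nu_0t_l$. The net effect is $t_k\leftarrow t_k+\nu_0\theta$. Boundedly many repetitions give any translation of $t_k$ alone within $[3/4,3/2]$. This includes $z_k\leftarrow z_k+\beta$.

3. Operation 1 followed by $t_k\leftarrow t_k-\theta$ gives $z_k\leftarrow z_k+\theta z_l$. Boundedly many repetitions give $z_k\leftarrow z_k+\alpha'z_l$.

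4. Translate $t_k$ to $5/4+\eta z_k$. Apply Lemma \ref{pointwise} with $\alpha=1$, $\beta=1/8$ and $\tau=9/8$, and add $1/8$ to all stored values. The other registers lie below $\tau$ and do not change, while $t_k$ becomes $5/4-\kappa/8+(1-\kappa)\eta z_k$. Translating back gives $z_k\leftarrow(1-\kappa)z_k$. Two such steps give every factor in $[-2,2]$.

5. The same procedure with $\tau=5/4$ and $\kappa\in\{1,2\}$ gives $z_k\leftarrow\min\{z_k,0\}$ and $z_k\leftarrow-|z_k|$. With sign changes from operation 4, we obtain both nonlinear gates.

The identity is the two-layer translation by $0$. It is also one layer with filter $1$ and bias $1/8$, followed by the translation by $1/8$.

\emph{Part (b), perturbed parameters.} In these constructions, every pre-activation has a fixed sign and is at least $c$ in absolute value for $z\in[-10,10]^R$. The only exception is one neuron in each nonlinear gate, whose pre-activation is a constant multiple of $z_k$. A neuron has at most $s+1$ inputs, and the number of layers is bounded. A $\delta$-perturbation therefore changes each pre-activation by at most $C\delta$, whatever the length of the vectors. So all other neurons keep their signs, the output again holds a state, and $\|\tilde{\mathsf G}(z)-\mathsf G(z)\|\le C\delta$.

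It also follows that $\tilde{\mathsf G}(z)=\tilde B(z)+\sigma(\tilde\ell(z))\,\tilde v$, with $\tilde v=0$ for affine gates. Here the affine maps $\tilde B,\tilde\ell$ and the vector $\tilde v$ are within $C\delta$ of their exact counterparts $B,\ell,v$. Write $DB$ and $D\ell$ for linear parts. For some $\chi\in[0,1]$ we have
\[
\tilde{\mathsf G}(z)-\tilde{\mathsf G}(z')=(D\tilde B+\chi\,\tilde v\,D\tilde\ell)(z-z').
\]
The matrix $DB+\chi\,v\,D\ell$ is a convex combination of the Jacobians of $\mathsf G$ on its linear pieces, so it is a slope matrix. This proves (b).

\emph{Part (a).} A first layer with filter $\eta/2$ and bias $-\eta/2$ produces $\frac\eta2X$, where $X=(x_1+1,\dots,x_d+1,1,\dots,1)\in[0,2]^{d+s}$. Layers with filters $\zeta$ or $1$ and zero bias move $X$ to the positions $P_R+1,\dots,P_R+d+s$ and lengthen the vector to at least $2P_R+d$. A layer with filter $1$ and bias $-1$ then gives $h=\mathbf 1+\frac\eta2X$. Further layers with filters $\zeta$ or $1$ add at least $r$ zeros on each side. We keep the old numbering of positions.

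Apply Lemma \ref{nearid} with $V=\nu(V'+V'')$, where
\[
V'=\sum_{l=1}^R\big(\zeta^{P_l-1}-\zeta^{P_l}\big),\qquad V''=\sum_{l=1}^d\zeta^{P_l-P_R-l}.
\]
On the support of $h$, the sequence $V'*\mathbf 1$ equals $1$ at the positions $P_l$ and $0$ elsewhere. The sequence $V''*\mathbf 1$ is at most $d$, with equality at the positions $P_l$. At $P_l$, both $X$ and $V'*X$ vanish. At the same position, $V''*X$ equals $z_l$, where $z_l=x_l+1$ for $l\le d$ and $z_l=0$ otherwise.

The output therefore equals $\frac34+\nu d+\nu(1+\frac\eta2z_l)$ at $P_l$. At all other positions it is at most $\frac34+\nu d+2\eta\le\frac34+\nu d+\frac\nu4$. A last layer applies the map $t\mapsto\sigma\big(\frac2\nu(t-\frac34-\nu d)-1\big)$. Its pre-activations are $1+\eta z_l$ at the positions $P_l$ and at most $-1/2$ elsewhere. A $\delta$-perturbation of these boundedly many layers changes them by at most $C\delta$, which proves (a).
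\end{proof}

\end{document}
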